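# Convex trial Hamiltonians in a high-dimensional random energy landscape and the limits of the variational bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a particle in a parabolic well of stiffness $\mu>0$ and a smooth stationary isotropic Gaussian potential in $N\to\infty$ dimensions. We prove that the Gibbs–Bogoliubov–Feynman bound, optimized over all convex trial Hamiltonians, gives the true free energy per degree of freedom if and only if the thermal width of a pure state obeys an explicit inequality. Otherwise every convex trial Hamiltonian errs by an amount of order $N$, however it depends on the disorder. If $\mu_{cr}$ is the zero-temperature glass threshold and $\mu_{cr}<\mu<2\mu_{cr}$, exactness is lost on heating, inside the replica-symmetric phase. For a covariance of Gaussian shape the bound is exact in the glass at low enough temperature. We also compute the best bound from quadratic trial Hamiltonians and show that it is not exact at any positive temperature.

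PACS: 05.40.-a, 75.10.Nr

---

A common way to estimate the free energy of a complicated system is to compare it with a system that has a single well. The method is used both in the physics of disordered media and, as variational inference, in statistics. Its accuracy has been studied mainly for product and Gaussian trial measures, see [1] and references therein. Here we ask what can be achieved in a random landscape when the trial well may have any convex shape.

We work with the standard model of a classical particle at $x\in\mathbb R^N$ with energy

$$\mathcal H(x)=\frac\mu2|x|^2+V(x),\qquad \langle V(x)V(y)\rangle_V=Nf\Big(\frac12\|x-y\|^2\Big).\tag{1}$$

Here $V$ is a centred Gaussian field, $\|x\|^2=|x|^2/N$, and $\mu$ and the temperature $T$ are fixed and positive. We assume throughout that

$$f(u)=\int_0^\infty e^{-\lambda u}\rho(d\lambda),\tag{2}$$

where $\rho\neq0$ is a finite positive measure on $(0,\infty)$ with $\int e^{\epsilon\lambda}d\rho<\infty$ for some $\epsilon>0$. Apart from this smoothness condition, (2) is the general decaying isotropic covariance admissible in every dimension.

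The free energy $F=-T\ln\int e^{-\mathcal H/T}dx$ was found by the replica method in [2] and rigorously in [3,4]. The mean number of stationary points of $\mathcal H$ grows exponentially with $N$ when $\mu^2<f''(0)$ [5].

If $\nu\propto e^{-H_a/T}$ is the Gibbs measure of a trial Hamiltonian $H_a$, the Gibbs–Bogoliubov–Feynman inequality reads

$$F\le\mathcal F(\nu):=\int\mathcal H\,d\nu-TS(\nu)=F+TD(\nu\|G),\tag{3}$$

where $S$ is entropy, $D$ is relative entropy and $G\propto e^{-\mathcal H/T}$. Fyodorov, Sommers and Williams [6] took $H_a=\frac\mu2|x-m|^2$. They found that the resulting function of $m$ becomes complex exactly at the de Almeida–Thouless line $\mu^2=f''(T/\mu)$.

Our purpose is to find how far their bound can be improved. Let $F_g$ be the infimum of $\mathcal F$ over all Gaussian measures, and $F_c$ its infimum over all log-concave measures, that is, over all convex $H_a$. In both cases $\nu$ may depend arbitrarily on $V$. Put

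$$\mu_{cr}=\sqrt{f''(0)},\qquad A(v)=\frac1v\int_0^vf''(u)\,du,\qquad\omega(v)=\int_0^vuf''(u)\,du.\tag{4}$$

For two independent samples from $G$, the disorder-averaged law of $\frac12\|x-x'\|^2$ has a limit [4]. Let $a>0$ be the lowest point of its support, the Edwards–Anderson width of a pure state. Let $v_*$ be the smallest root $u\in(0,a]$ of

$$\int_u^a(t-u)\Big[f''(t)-\frac{T^2}{t^2}\Big]dt=0.\tag{5}$$

One has $v_*=a$ unless the optimality condition for the Parisi measure, recalled below, is also saturated at a point below $a$. We prove two statements.

**(A)** *If*

$$\frac T{v_*}\ \ge\ \mu_{cr}+\sqrt{\mu_{cr}^2-A(v_*)},\tag{6}$$

*then $(F_c-F)/N\to0$ in probability. If (6) fails, there is $c>0$ such that $F_c-F\ge cN$ with probability tending to one.*

**(B)** *For all $\mu,T>0$, the ratio $F_g/N$ converges in probability to the value given in Eq. (34) below, and this value is strictly larger than $\lim F/N$.*

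By (3), statement (A) tells exactly when the Gibbs measure can be approximated by a log-concave measure within relative entropy $o(N)$. It holds for any pattern of replica symmetry breaking.

To prove it we first express $F$ through the landscape of [6]. We then reduce the choice of the shape of $\nu$ to a problem on a sphere. There we construct an optimal convex potential for narrow states and find an obstruction for wider ones.

Below, $c,C$ denote positive constants independent of $N$, "w.h.p." means with probability tending to one, and random $o(\cdot)$ terms are understood in probability. We say that $\nu\propto e^{-U}$ has *curvature* $k>0$ if $U-k|x|^2/2$ is convex. In that case $\mathrm{Var}_\nu h\le k^{-1}\int|\nabla h|^2d\nu$, so the covariance matrix of $\nu$ is at most $1/k$ [7].

We use the standard Gaussian inequalities [8] freely. Dudley's bound and Gaussian concentration, applied to the $(Cr)^N$ unit $\|\cdot\|$-balls that cover $\{\|x\|\le r\}$ for $r=1,2,\dots$, give

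$$|V(x)|/N+\|\nabla V(x)\|\le K_N(1+\|x\|)\quad\text{for all }x,\tag{7}$$

where $\langle K_N\rangle_V\le C$ and $K_N\le C$ w.h.p.

We start from the Parisi formula, in the form of Theorems 1.1 and 1.4–1.6 of [4] for one site and zero field. Take $q>0$ and a probability measure $\zeta$ with compact support in $[0,q)$. Set $\chi(u)=T^{-1}\int_0^u\zeta([0,q-t])\,dt$, and take any $w>0$ such that $\chi=u/T$ on $[0,w]$. Then $F/N\to\phi$, where

$$\phi=\inf_q\sup_\zeta\Big\{-\frac T2\ln(2\pi ew)+\frac12\Big[\mu q-\int_w^q\frac{du}\chi+\int_0^qf'\chi'\,du\Big]\Big\}.\tag{8}$$

The value $\phi$ is attained at a pair $(q_c,\zeta_c)$ whose function $\chi_c$ satisfies $\chi_c(q_c)=1/\mu$. For $\zeta_c$-almost every $s$, the point $u=q_c-s$ maximizes over $(0,q_c]$ the function

$$\Gamma(u)=\mathrm{const}-\int_u^{q_c}\Big[f'(t)+\int_t^{q_c}\chi_c^{-2}\Big]dt,\qquad\Gamma''=f''-\chi_c^{-2}.\tag{9}$$

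Finally, for Gibbs samples $\|x\|^2\to q_c$, and $x\cdot x'/N$ has limiting law $\zeta_c$.

Extend $\chi_c$ by $1/\mu$ beyond $q_c$, where $\Gamma$ is then decreasing, and fix the constant so that $\max\Gamma=0$. The measure $-T\chi_c''$ is the limiting law of $\frac12\|x-x'\|^2$, and $\Gamma=\Gamma'=0$ on its support. The left side of (5) is therefore $\Gamma(u)$, and $v_*$ is the smallest zero of $\Gamma$.

With $\chi_0=\min(u/T,1/\mu)$, formula (8) becomes

$$\phi=\max_\chi\mathcal Q(\chi)=\mathcal Q(\chi_c),\qquad\mathcal Q(\chi)=-\frac T2\ln\frac{2\pi T}\mu-\frac12\int_0^\infty\Big[\frac1\chi-\frac1{\chi_0}+f''\chi\Big]du.\tag{10}$$

The maximum is over concave $\chi$ equal to $u/T$ near zero and to $1/\mu$ for large $u$. Indeed, for such $\chi$ the braces in (8) are nonincreasing in $q$, and they equal $\mathcal Q(\chi)$ once $\chi(q)=1/\mu$.

We call $\int\|x-m\|^2d\nu$ the *width* of a measure with mean $m$. A measure of mean zero and width one is called *standard*. For standard $\nu$, let $\nu_{m,v}$ be its image under $z\mapsto m+\sqrt v\,z$. Let $\gamma$ be the standard normal law, so that the trial measure of [6] is $\gamma_{m,T/\mu}$. We claim that $N^{-1}\min_m\mathcal F(\gamma_{m,v})$ converges to

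$$\phi_0(v)=\frac{\mu v}2-\frac T2\ln(2\pi ev)-\frac12\inf_\chi\int_v^\infty\Big[\frac1\chi-\mu+f''\chi\Big]du.\tag{11}$$

Here $\chi$ runs over positive continuous concave functions on $[v,\infty)$ that equal $1/\mu$ for large $u$.

To see this, note that the field $m\mapsto\int V\,d\gamma_{m,v}$ has the form (1), with $f$ replaced by
$$\int(1+2\lambda v/N)^{-N/2}e^{-\lambda u/(1+2\lambda v/N)}\rho(d\lambda).$$
This tends uniformly to $f(u+v)$, the limit found in [6]. By Gaussian interpolation and concentration, the limiting free energy of the smoothed landscape at an auxiliary temperature $\theta$ is given by (10) with $\theta$ and $f(\cdot+v)$ in place of $T$ and $f$. By (7) it lies within $O(\theta|\ln\theta|)$ of the minimal energy per coordinate.

It remains to let $\theta\to0$, measuring $u$ from $v$. If $\chi$ is admissible in (11), then $\min(\chi,u/\theta)$ is admissible in (10) and gives an integral that is no larger. If $\chi$ is admissible in (10), then $\min(\chi+\epsilon,1/\mu)$ is admissible in (11), and for $\epsilon\le1/\mu$ it gives an integral larger by at most $\theta/(\mu\epsilon)+\epsilon|f'(0)|$. This proves (11). By (7) the convergence is locally uniform in $v>0$.

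Subtracting the Onsager reaction term, we define

$$\Phi(v)=\phi_0(v)-\frac{\omega(v)}{2T}.\tag{12}$$

The relation of this function to the true free energy is

$$\Phi(v_*)=\phi,\qquad\Phi(v)>\phi\quad\text{for }0<v<v_*.\tag{13}$$

To prove (13), observe that $\Phi(v)$ is the supremum of $\mathcal Q$ over functions that equal $u/T$ on $(0,v)$ and are admissible in (11) on $[v,\infty)$. No matching at $v$ is required. For $v\le v_*$ these functions include $\chi_c$, and

$$\mathcal Q(\chi_c+\eta)-\mathcal Q(\chi_c)=-\frac12\int_v^\infty\Gamma''\eta\,du-\frac12\int_v^\infty\frac{\eta^2\,du}{\chi_c^2(\chi_c+\eta)}.\tag{14}$$

At $v=v_*$ we have $\Gamma(v)=\Gamma'(v)=0$. Two integrations by parts turn $\int\Gamma''\eta$ into $\int\Gamma\,d\eta'=\int\Gamma\,d(\chi_c+\eta)'$. This is nonnegative, since $\Gamma\le0$ and $\chi_c+\eta$ is concave. Hence $\Phi(v_*)=\phi$.

Now suppose that $\chi_c$ were a maximizer for some $v<v_*$, and put $\tilde\Gamma(t)=\int_v^t(t-u)\Gamma''(u)\,du$. The admissible direction $\eta=-(t-u)_+$ gives $\tilde\Gamma(t)\le0$ for all $t>v$. The admissible direction $\eta=1/\mu-\chi_c=\int(t-u)_+\,(-d\chi_c'(t))$ gives $\int\tilde\Gamma\,(-d\chi_c')\ge0$. Thus $\tilde\Gamma(a)=\tilde\Gamma'(a)=0$, so $\tilde\Gamma=\Gamma$ and $\Gamma(v)=0$. This contradicts $v<v_*$ and completes the proof of (13).

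Our next task is to separate the shape of a trial measure from its position. We adapt Subag's observation [9] that mutually orthogonal replicas have a very strongly concentrated free energy. For each $N$, let $\mathcal K$ be a non-random set of standard measures containing $\gamma$. We call $\mathcal K$ a *pure class* if

$$\varepsilon(\nu):=\int\big|\|z\|^2-1\big|\,d\nu+\frac1N\iint|z\cdot z'|\,d\nu\,d\nu\to0\tag{15}$$

uniformly over $\nu\in\mathcal K$. Put

$$\Psi_{\mathcal K}(m,v)=\inf_{\nu\in\mathcal K}\big[\mathcal F(\nu_{m,v})-\mathcal F(\gamma_{m,v})\big]=\inf_{\nu\in\mathcal K}\Big[\int V(m+\sqrt vz)\,d(\nu-\gamma)+TD(\nu\|\gamma)\Big].\tag{16}$$

By stationarity, $\psi_{\mathcal K}(v)=N^{-1}\langle\Psi_{\mathcal K}(m,v)\rangle_V$ does not depend on $m$. It may depend on $N$, and by (7) it is equicontinuous in $v$.

The integral in (16) has variance $N\iint f(v\|z-z'\|^2/2)\,d(\nu-\gamma)^{\otimes2}$. This is $o(N)$ uniformly, because $\|z-z'\|^2/2\to1$ in mean under each of the four product measures. Gaussian concentration then makes a deviation of order $N$ in (16) less likely than $e^{-CN}$, for every $C$. A union bound over a net, together with (7), gives

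$$\Psi_{\mathcal K}(m,v)=N\psi_{\mathcal K}(v)+o(N)\quad\text{uniformly for bounded }\|m\|\text{ and }v.\tag{17}$$

Let $\mathcal K_c$ consist of the standard measures of curvature $N^{-1/4}$, and $\mathcal K_g$ of the Gaussian ones among them. Both classes are pure by [7]. For every sufficiently large compact interval $I\subset(0,\infty)$ we have

$$\frac{F_c}N=\min_{v\in I}\big[\phi_0(v)+\psi_{\mathcal K_c}(v)\big]+o(1),\tag{18}$$

and the same holds for $F_g$ with $\mathcal K_g$.

Indeed, (7) and the bound $S(\nu)\le\frac N2\ln(2\pi ev)$ show that w.h.p. every measure with $\mathcal F(\nu)\le CN$ has $\|m\|$, $v$ and $1/v$ bounded. Given such a log-concave $\nu$, we localize it as in [10]. Draw $x\sim\nu$, observe $y=x+\sqrt t\,g$ with an independent $g\sim\gamma$, and let $\nu_y$ be the conditional law of $x$. It has curvature $1/t$, and it is Gaussian if $\nu$ is.

The mean of $\mathcal F(\nu_y)$ exceeds $\mathcal F(\nu)$ by $T$ times the mutual information of $x$ and $y$, which is at most $Nv/2t$. Take $t=N^{1/5}$. Then some $\nu_y$ has $\mathcal F(\nu_y)\le\mathcal F(\nu)+o(N)$. Its width is bounded below, so its standardization lies in $\mathcal K_c$. Now (11) and (17) give (18).

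We may thus work at the single point $m=0$. Let $\mathbb S=\{\|\sigma\|=1\}$ and $\hat z=z/\|z\|$. On $\mathbb S$ the field $V(\sqrt v\sigma)/T$ has covariance $NT^{-2}f(v-vs)$, where $s=\sigma\cdot\sigma'/N$. In law it is the sum of a constant of order $\sqrt N$, a linear function with gradient of order $\sqrt N$, and a spherical spin glass $W$ with covariance $N\xi(s)$, where

$$\xi(s)=T^{-2}\big[f(v-vs)-f(v)+vf'(v)s\big]=\sum_{p\ge2}c_ps^p,\qquad c_p>0,\tag{19}$$

$$\xi(1)=\frac{\omega(v)}{T^2},\qquad\xi'(1)=\frac{v^2A(v)}{T^2},\qquad\xi''(1)=\frac{v^2\mu_{cr}^2}{T^2}.\tag{20}$$

Fix a smooth cutoff $0\le\vartheta\le1$, supported in $[\frac12,2]$ and equal to one near $1$. Define
$$P(z)=\tfrac12|z|^2+\vartheta(\|z\|^2)W(\hat z),\qquad\Pi\propto e^{-P},\qquad Z=\int e^{-\vartheta W}d\gamma.$$
The series (19) converges beyond $s=1$. As in (7), with probability $1-e^{-cN}$ the $k$-th derivatives of $\vartheta W$ have operator norm at most $CN^{1-k/2}$ everywhere, for $k\le3$.

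Under a measure from a pure class, replacing $z$ by $\hat z$ in $V$ or in $\vartheta W$ costs $o(N)$. The constant and linear terms also contribute $o(N)$, and so does $\int V(\sqrt vz)\,d\gamma$. Therefore

$$\psi_{\mathcal K}(v)=\frac TN\inf_{\nu\in\mathcal K}\Big[\int W(\hat z)\,d\nu+D(\nu\|\gamma)\Big]+o(1)=\frac TN\Big[\inf_{\nu\in\mathcal K}D(\nu\|\Pi)-\ln Z\Big]+o(1).\tag{21}$$

The mean of $Z$ is at most $e^{N\xi(1)/2}$. Hence, for every $v$ and every pure class,

$$\psi_{\mathcal K}(v)\ge-\omega(v)/2T-o(1).\tag{22}$$

Suppose now that $v\le T/\mu_{cr}$. Then $\xi''(1)\le1$, so $\xi(s)\le s^2/2<-\frac12\ln(1-s^2)$ for $s\ne0$. The second moment of $\int_{\mathbb S}e^{-W}$ is then at most $C\sqrt N$ times its squared mean. The Paley–Zygmund inequality and concentration give $\ln Z=N\xi(1)/2+o(N)$, whence

$$\psi_{\mathcal K}(v)=-\frac{\omega(v)}{2T}+\frac TN\inf_{\nu\in\mathcal K}D(\nu\|\Pi)+o(1).\tag{23}$$

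By Markov's inequality, the events $|\|z\|-1|>\epsilon$ and $|\hat z\cdot\hat z'|>\epsilon N$ w.h.p. have exponentially small probability under $\Pi^{\otimes2}$. The bound $\Pi\le e^{CN}\gamma$ controls the far tails, so $\varepsilon(\Pi)\to0$. Standardizing a measure whose mean is $o(\sqrt N)$ and whose width is $1+o(1)$ changes $D(\cdot\|\Pi)$ by $o(N)$. Let $\mathcal K_0$ be the class of all standard measures with $\varepsilon(\nu)\le\varepsilon_N$, where $\varepsilon_N\to0$ slowly enough for the given $v$. Then

$$\psi_{\mathcal K_0}(v)\to-\omega(v)/2T.\tag{24}$$

In the same range of $v$ we may use planting [11]. Tilting the disorder by $e^{-W(\sigma)}$ replaces $W(\tau)$ by $W(\tau)-N\xi(\sigma\cdot\tau/N)$. Suppose that a property of $(\sigma,W)$ fails with exponentially small probability in this planted model, uniformly in $\sigma$. Then, by Markov's inequality and the estimate of $\ln Z$, w.h.p. the property fails at $\hat z$ only on a set of exponentially small $\Pi$-measure.

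Whether a log-concave measure can reach the value (24) is decided by the sign of

$$\alpha=1+\xi'(1)-2\sqrt{\xi''(1)}=\frac{v^2}{T^2}\Big[\Big(\frac Tv-\mu_{cr}\Big)^2-\big(\mu_{cr}^2-A(v)\big)\Big].\tag{25}$$

The function $A$ decreases strictly from $\mu_{cr}^2$ to $0$. So the equation $T/v=\mu_{cr}+\sqrt{\mu_{cr}^2-A(v)}$ has a unique root $v_T$, and $v_T<T/\mu_{cr}$. Condition (6) says that $v_*\le v_T$. We have $\alpha>0$ for $v<v_T$, and $\alpha<0$ for $v_T<v\le T/\mu_{cr}$.

We first show by an explicit construction that

$$\psi_{\mathcal K_c}(v)\to-\omega(v)/2T\qquad\text{for }v\le v_T.\tag{26}$$

By equicontinuity we may assume $v<v_T$. For $\sigma\in\mathbb S$, define a tangent paraboloid and its overshoot by
$$Q_\sigma(y)=P(\sigma)+\nabla P(\sigma)\cdot(y-\sigma)+\frac\alpha2|y-\sigma|^2,\qquad d(\sigma)=\max_{\tau\in\mathbb S}\,[Q_\sigma(\tau)-P(\tau)].$$
W.h.p. $0\le d\le CN$. The main point is that $d=o(N)$ at typical points, so that the paraboloid lies below $P$ on the whole sphere up to a negligible error.

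In the planted model, with $s=\sigma\cdot\tau/N$,

$$Q_\sigma(\tau)-P(\tau)=X(\tau)-N\big[(1-\alpha)(1-s)+\xi(1)-\xi(s)\big].\tag{27}$$

Here $X(\tau)=W(\sigma)+\nabla_{\mathbb S}W(\sigma)\cdot\tau-W(\tau)$ is built from the centred field, and $\nabla_{\mathbb S}$ is the tangential gradient. For $\tau,\tau'$ with the same $s$,
$$\mathrm{Var}[X(\tau)-X(\tau')]=\big(\xi'(1)-2\xi'(s)\big)|\tau-\tau'|^2+2N\big[\xi(1)-\xi(\tau\cdot\tau'/N)\big]\le2\big(\xi'(1)-\xi'(s)\big)|\tau-\tau'|^2.$$
By the Sudakov–Fernique inequality, the mean maximum of $X/N$ at given $s$ is at most the left side of

$$\sqrt{2(1-s^2)\big(\xi'(1)-\xi'(s)\big)}\ \le\ (1-\alpha)(1-s)+\xi(1)-\xi(s).\tag{28}$$

We claim that (28) holds on all of $[-1,1]$. It is trivial at $s=1$. Otherwise put $r=1-s\in(0,2]$, $\Delta_0=(\xi(1)-\xi(s))/r$ and $\Delta_1=(\xi'(1)-\xi'(s))/r$. Let $\varphi(t)=(1-e^{-t})/t$ and $l=\lambda v$, and let a bar denote the average over the probability measure $\lambda^2\rho(d\lambda)/\mu_{cr}^2$. From (2),
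$$\frac{\xi'(1)}{\xi''(1)}=\overline{\varphi(l)},\qquad\frac{\Delta_1}{\xi''(1)}=\overline{\varphi(lr)},\qquad\frac{\Delta_0}{\xi''(1)}=\overline{\big(\varphi(lr)-e^{-l}\big)/l}.$$
Convexity of the exponential gives $\varphi(lr)\ge e^{-lr/2}$ and $r/2+(1-r/2)e^{-l}\ge e^{-l(1-r/2)}$. The product of these two inequalities rearranges to
$$(1-r/2)\,\varphi(lr)\,\varphi(l)\le\big(\varphi(lr)-e^{-l}\big)/l.$$
Both $\varphi(lr)$ and $\varphi(l)$ decrease in $l$, so the average of their product is at least the product of their averages. Hence $(1-r/2)\Delta_1\le\xi''(1)\theta^2$, where $\theta=(\Delta_0/\xi'(1))^{1/2}\in[0,1]$. The left side of (28), divided by $r$, is therefore at most
$$2\sqrt{\xi''(1)}\,\theta=\big(1-\alpha+\xi'(1)\big)\theta=1-\alpha+\Delta_0-(1-\theta)\big(1-\alpha-\xi'(1)\theta\big).$$
The last bracket is nonnegative because $\xi'(1)\le\xi''(1)\le\sqrt{\xi''(1)}$. This proves (28).

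Gaussian concentration at finitely many values of $s$, together with the gradient bound, now shows that $d(\sigma)>\epsilon N$ has exponentially small planted probability. Consequently $\int d(\hat z)\,d\Pi=o(N)$. Our trial potential is
$$U(y)=\sup_{\sigma\in\mathbb S}\,[Q_\sigma(y)-d(\sigma)],\qquad\nu\propto e^{-U}.$$
The function $U-\alpha|y|^2/2$ is convex and $C\sqrt N$-Lipschitz. So $\nu$ has curvature $\alpha$, and the identity $\int y\cdot\nabla U\,d\nu=N$ shows that its second moment is $O(N)$. Since $U\le P$ on $\mathbb S$, for all $y$ and all $\sigma\in\mathbb S$ we have

$$U(y)\ge U(\sigma)+\nabla P(\sigma)\cdot(y-\sigma)+\frac\alpha2|y-\sigma|^2-d(\sigma).\tag{29}$$

Couple $z\sim\Pi$ and $y\sim\nu$ optimally for the quadratic cost. We use the tangent inequality for the entropy [12], which states that under this coupling
$$S(\nu)\le S(\Pi)+\mathbb E\,\nabla P(z)\cdot(y-z).$$
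Take $\sigma=\hat z$ in (29) and average. Replacing $\hat z$ by $z$ costs $o(N)$, and we obtain
$$\int U\,d\nu-S(\nu)\ \ge\ \int U\,d\Pi-S(\Pi)+\frac\alpha2\,\mathbb E|y-z|^2-o(N).$$
But $\nu$ minimizes $\int U-S$, so $\mathbb E|y-z|^2=o(N)$. The same minimality gives $D(\nu\|\Pi)\le\int(P-U)\,d(\nu-\Pi)$, which is $o(N)$ by the coupling and the gradient bounds. The coupling also shows that $\nu$ has mean $o(\sqrt N)$ and width $1+o(1)$. Its standardization lies in $\mathcal K_c$, and (23) yields (26).

We turn to the obstruction. For every pure class $\mathcal K$ of log-concave measures,

$$\liminf_{N\to\infty}\psi_{\mathcal K}(v)>-\omega(v)/2T\qquad\text{for }v_T<v\le T/\mu_{cr}.\tag{30}$$

The proof rests on a deterministic inequality. Suppose that, in operator norm, $\nabla^2P$ is bounded by $K$ and is $K$-Lipschitz with respect to $\|\cdot\|$. Write $M_-\ge0$ for the negative part of a symmetric matrix $M$. Then every log-concave $\nu$ satisfies

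$$D(\nu\|\Pi)\ge c(K)\,n^6N,\qquad n=\frac1N\int\mathrm{Tr}\,\big[(\nabla^2P)_-\big]^2\,d\nu.\tag{31}$$

To prove (31), observe $y=x+\sqrt\delta\,g$ with $x\sim\nu$ and $\delta\le\min(1,1/K)$. The corresponding conditional law for $\Pi$ is $\Pi_y\propto e^{-P_y}$, where $P_y(x)=P(x)+|x-y|^2/2\delta$. The chain rule gives $D(\nu\|\Pi)\ge\mathbb E\,D(\nu_y\|\Pi_y)$.

Let $\bar x$ and $\Sigma$ be the mean and covariance of $\nu_y$. Log-concavity gives $\Sigma\le\delta$. Put $M=\nabla^2P(y)$, $B=M_-$ and $h=x-\bar x$. We stretch $\nu_y$ along the unstable directions by the map $x\mapsto x+\epsilon Bh$. The image has nonnegative relative entropy with respect to $\Pi_y$, so

$$D(\nu_y\|\Pi_y)\ge\ln\det(1+\epsilon B)-\int\big[P_y(x+\epsilon Bh)-P_y(x)\big]d\nu_y\ge\epsilon\,\mathrm{Tr}B-\epsilon\int\nabla P_y\cdot Bh\,d\nu_y-C\epsilon^2N.\tag{32}$$

Now $\nabla P_y(x)=\nabla P(y)+(M+1/\delta)(x-y)+R$, with $|R|\le K|x-y|^2/\sqrt N$. Since $MB=-B^2$ and $B/\delta-B^2\ge0$, the affine part contributes
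$$\mathrm{Tr}\big[(B/\delta-B^2)\Sigma\big]\le\mathrm{Tr}B-\delta\,\mathrm{Tr}B^2$$
to the last integral in (32). By the Cauchy–Schwarz inequality, $R$ contributes at most $C\delta^{3/2}N$ on average over $y$. The Lipschitz bound also gives $\mathbb E\,\mathrm{Tr}B^2\ge N(n-C\sqrt\delta)$. Taking $\epsilon=\delta^{3/2}$, we find
$$D(\nu\|\Pi)\ge N\delta^{5/2}(n-C\sqrt\delta).$$
The choice $\sqrt\delta=n/2C$, with $C$ large enough, proves (31).

For an isotropic field on the sphere, the tangential Hessian at a fixed point is a GOE matrix with spectral radius $2\sqrt{\xi''(1)}+o(1)$, plus a centred Gaussian multiple of the identity with variance $O(1/N)$ [13]. The term $|z|^2/2$ shifts it by $1$, and planting shifts it by $\xi'(1)$. The lower edge of the resulting semicircle is $\alpha$.

If $\alpha<0$, then with planted probability $1-e^{-cN}$ the matrix $\nabla^2P(\sigma)$ has at least $cN$ eigenvalues below $\alpha/2$. By the Lipschitz bound on the Hessian, w.h.p. $\mathrm{Tr}[(\nabla^2P)_-]^2\ge cN$ outside a set $E$ with $\Pi(E)\le e^{-cN}$. If $\nu(E)\ge\frac12$, then $D(\nu\|\Pi)\ge cN/2-\ln2$. Otherwise $n\ge c/2$ and (31) applies. In both cases $D(\nu\|\Pi)$ is at least a positive constant times $N$, and (23) gives (30).

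This local argument does not cover $v>T/\mu_{cr}$, where $\alpha$ may become positive again. We handle such widths by narrowing the state. The claim is that, for any $v>0$,

$$\phi_0(v)+\psi_{\mathcal K_c}(v)\to\phi\ \text{ along a subsequence}\quad\Longrightarrow\quad v\le v_T.\tag{33}$$

Suppose that the left side holds with $v>v_T$, and fix $w$ with $v_T<w<\min(v,T/\mu_{cr})$. By (11) and (17), w.h.p. there is a measure $\nu$ of width $v$, bounded $\|m\|$ and curvature $1/L$, where $L=vN^{1/4}$, such that $D(\nu\|G)=o(N)$.

Observe $y=x+\sqrt t\,g$ once more, and let $\bar x(y)$ and $v_y$ be the mean and width of $\nu_y$. The mean of $v_y$ is continuous in $t$ and runs from $0$ to $v$, so we may choose $t$ to make it equal to $w$. The Jacobian of $\bar x(y)$ is $\mathrm{Cov}(\nu_y)/t\le\min(1,L/t)$. Hence $|x-\bar x(y)|$ is $2$-Lipschitz in $x$ and $\sqrt L$-Lipschitz in $g$, and its variance is at most $5L=o(N)$. It follows that $\mathbb E|v_y-w|\to0$.

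Moreover $\mathbb E\|\bar x\|^2\le C$ and $\mathbb E\,D(\nu_y\|G_y)\le D(\nu\|G)$. We can therefore pick $y$ with
$$v_y=w+o(1),\qquad\|\bar x\|\le C,\qquad D(\nu_y\|G_y)=o(N).$$
The potentials of $G_y$ and $G$ differ by $|x-y|^2/2t$, whose integral depends only on the mean and width of a measure. So every $\nu'$ with the same mean and width as $\nu_y$ satisfies
$$\mathcal F(\nu_y)-\mathcal F(\nu')=T\big[D(\nu_y\|G_y)-D(\nu'\|G_y)\big]\le o(N).$$
The standardization of $\nu_y$ belongs to the pure class $\mathcal K'$ of standard measures of curvature $N^{-1/3}$. By (17) we get $\psi_{\mathcal K'}(w)\le\psi_{\mathcal K_0}(w)+o(1)$. This contradicts (24) and (30), and proves (33).

Statement (A) now follows. If $v_*\le v_T$, then (18), (26) and (13) give $F_c/N\le\Phi(v_*)+o(1)=\phi+o(1)$.

Conversely, the minimum in (18) is non-random, and its lower limit is at least $\phi$. If this lower limit exceeds $\phi$, then $F_c-F\ge cN$ w.h.p. If it equals $\phi$, equicontinuity provides a $v$ satisfying the hypothesis of (33), and so $v\le v_T$. For this $v$, (22) gives $\Phi(v)\le\phi$, and (13) gives $v_*\le v$. Thus (6) holds.

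The calculation for Gaussian trial measures starts from the first expression in (21). For $\nu\in\mathcal K_g$ with covariance $\Sigma$ we have $\mathrm{Tr}\,\Sigma=N$, $\mathrm{Tr}\,\Sigma^2\le N^{5/4}$ and $D(\nu\|\gamma)=-\frac12\ln\det\Sigma$. Write $W=\sum_pW_p$, where $W_p(z)$ is $\sqrt{c_p}\,N^{(1-p)/2}$ times a $p$-linear form with independent standard normal coefficients, evaluated at $(z,\dots,z)$.

By the Sudakov–Fernique inequality, the terms with $p>p_0$ have mean supremum on $\mathbb S$ at most $CN(\sum_{p>p_0}pc_p)^{1/2}$. They may be dropped by letting $p_0\to\infty$ at the end. In the remaining terms we may replace $\hat z$ by $z$, and those with odd $p$ then integrate to zero.

For $p=2k$, Wick's formula gives finitely many $k$-linear forms on $\mathbb R^{N^2}$, evaluated at $(\Sigma,\dots,\Sigma)$. Each has independent normal coefficients, and hence norm $O(N)$ w.h.p. Uniformly in $\Sigma$, therefore,
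$$\int W_{2k}\,d\nu=O\big(N^{1/2-k}\cdot N\cdot N^{5k/8}\big),$$
which is $o(N)$ for $k\ge2$. Only $W_2=\frac12z\cdot Mz$ survives. Here $M$ is a GOE matrix with limiting spectrum $[-2b,2b]$, and $b=v\sqrt{f''(v)}/T$.

For $\Lambda>2b$, w.h.p.,
$$\mathrm{Tr}\,M\Sigma-\ln\det\Sigma\ge N(1-\Lambda)+\ln\det(\Lambda+M).$$
Write $\Lambda=b(\theta+1/\theta)$ with $0<\theta<1$. The semicircle law gives $N^{-1}\mathrm{Tr}(\Lambda+M)^{-1}\to\theta/b$ and $N^{-1}\ln\det(\Lambda+M)\to\ln(b/\theta)+\theta^2/2$.

For $b<1$, take $\theta=b$. The bound is then asymptotically attained by $(\Lambda+M)^{-1}$, rescaled to have trace $N$. For $b\ge1$, add the missing trace to $(\Lambda+M)^{-1}$ evenly along the $\epsilon N$ lowest eigenvectors of $M$. This attains the bound in the limit $\theta\to1$, $\epsilon\to0$. Inserting the result into (18), we obtain

$$\lim_{N\to\infty}\frac{F_g}N=\min_{v>0}\Big[\phi_0(v)-TJ\Big(\frac{v\sqrt{f''(v)}}T\Big)\Big],\tag{34}$$

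where $J$ is the function familiar from the spherical two-spin model [14]:

$$J(b)=\frac{b^2}4\quad(b\le1),\qquad J(b)=b-\frac34-\frac12\ln b\quad(b\ge1).\tag{35}$$

Suppose that (34) were equal to $\phi$, with the minimum attained at $v$. Since $\phi-o(1)\le\phi_0+\psi_{\mathcal K_c}\le\phi_0+\psi_{\mathcal K_g}$, the implication (33) would give $v\le v_T$. Then $b<1$, and $TJ(b)=v^2f''(v)/4T<\omega(v)/2T$ because $f''$ is strictly decreasing. By (26), $F_c/N$ would lie below $\phi$ by a fixed amount, which is impossible. This proves (B).

Let us now see what these results mean in the $(\mu,T)$ plane. Every function admissible in (10) lies below $\chi_0$. If $f''<\chi_0^{-2}$ on $(0,\infty)$, the integrand in (10) is decreasing in $\chi$. Then $\chi_c=\chi_0$, the system is replica symmetric, and $v_*=T/\mu$. This happens for all $T$ when $\mu\ge\mu_{cr}$, and for all $\mu$ when $T^2>\sup_uu^2f''(u)$.

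For $\mu\ge\mu_{cr}$, therefore, the convex bound is exact if and only if

$$\frac\mu T\Big[f'\Big(\frac T\mu\Big)-f'(0)\Big]\ \ge\ \mu\,(2\mu_{cr}-\mu).\tag{36}$$

It is exact at every temperature when $\mu\ge2\mu_{cr}$, and at no positive temperature when $\mu=\mu_{cr}$. For $\mu_{cr}<\mu<2\mu_{cr}$ it is exact up to a finite temperature and fails above it, although replica symmetry is never broken. For $f(u)=e^{-u}$ the boundary is the curve
$$\mu=1+\sqrt{1-(1-e^{-v})/v},\qquad T=\mu v,\qquad v>0.$$

In the whole range $\mu\ge\mu_{cr}$, Eq. (13) shows that the bound of [6] errs by exactly $\omega(T/\mu)/2T$ per coordinate. At small $T$ this is close to $\mu_{cr}^2T/4\mu^2$. Taking $v=T/\mu$ in (34) shows that a general covariance matrix reduces the error to $O(T^2)$. A general convex well removes it whenever (36) holds.

For $\mu<\mu_{cr}$, condition (6) fails whenever $v_*=T/\mu$, in particular at high temperature. It also fails whenever the states are marginal, $v_*^2f''(v_*)=T^2$, because then $T/v_*<\mu_{cr}$. This includes every point of the de Almeida–Thouless line at which $v_*=T/\mu$.

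Exactness can nevertheless return inside the glass. Suppose that $\ell=(f'')^{-1/2}$ is strictly convex, as it is for $f(u)=e^{-u}$. We show that for each $\mu<\mu_{cr}$ and all small enough $T$, replica symmetry is broken in one step and (6) holds.

The sign of $\Gamma''$ is that of the strictly concave function $\chi_c-\ell$. So $\Gamma$ has at most two zeros, and $\chi_c\le\ell$ at each of them. If $\chi_c''$ had only one atom, it would sit at $T/\mu$ and give $1/\mu\le\ell(T/\mu)$, which is false for small $T$. Hence there are two atoms, at $v_*\le T/\mu$ and at some $w>v_*$.

On $[v_*,w]$ the function $\chi_c$ is affine, and $\Gamma''$ is orthogonal to $1$ and $u$. The inequalities $\ell(w)\ge1/\mu$ and $\mu^2(w-v_*)\le|f'(0)|$ keep $w$ in a compact subset of $(0,\infty)$. Also $v_*/T\le\ell(v_*)\to1/\mu_{cr}$ as $T\to0$.

Suppose that $v_*/T\to1/\mu_{cr}$ along a sequence. A limiting affine function $\chi$ on $[0,w]$ would then have $\chi(0)=\ell(0)$. The nonzero function $f''-\chi^{-2}$ would change sign at most once, and could not be orthogonal to both $1$ and $u$. Thus $\liminf_{T\to0}T/v_*>\mu_{cr}$, while the right side of (6) tends to $\mu_{cr}$. This proves the assertion. It agrees with the replica calculation of [15], in which the Hessian at the global minimum of a short-range landscape is gapped on both sides of $\mu_{cr}$.

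We close with a comparison to the nearest earlier work. The functional $\mathcal F(\gamma_{m,v})-N\omega(v)/2T$ behind (12) is the Thouless–Anderson–Palmer [16] counterpart of the functional of [6]. The identity $\Phi(v_*)=\phi$ is a Euclidean version of Subag's representation [9] for spherical models, which places no convexity requirement on the states.

Convexity has been used for spherical spin glasses under sufficient conditions: a Hessian bound uniform over the sphere at high temperature [17], a log-concave substitute for a two-spin measure at high temperature [18], and convexity near the optimum in the topologically trivial phase [19]. We know of no earlier necessary and sufficient condition such as (6), and no earlier evaluation of the optimal Gaussian bound (34). Where (6) fails, we have shown that $F_c-F$ is of order $N$ but have not found the coefficient. Its value remains an open problem.

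**References**

[1] V. Jain, F. Koehler and E. Mossel, arXiv:1802.06126; A. Katsevich and P. Rigollet, arXiv:2301.02168; J. Qiu, arXiv:2310.09931.

[2] M. Mézard and G. Parisi, *J. Phys. I France* **1**, 809 (1991); A. Engel, *Nucl. Phys. B* **410**, 617 (1993); Y. V. Fyodorov and H.-J. Sommers, *Nucl. Phys. B* **764**, 128 (2007).

[3] A. Klimovsky, *Electron. Commun. Probab.* **17** (2012); G. Ben Arous and P. Kivimae, arXiv:2410.19094.

[4] G. Ben Arous and P. Kivimae, *The Larkin mass and replica symmetry breaking in the elastic manifold*, arXiv:2410.22601. Their covariance function is $B(x)=f(x/2)$.

[5] Y. V. Fyodorov, *Phys. Rev. Lett.* **92**, 240601 (2004).

[6] Y. V. Fyodorov, H.-J. Sommers and I. Williams, *JETP Lett.* **85**, 261 (2007).

[7] H. J. Brascamp and E. H. Lieb, *J. Funct. Anal.* **22**, 366 (1976).

[8] R. J. Adler and J. E. Taylor, *Random Fields and Geometry* (Springer, 2007), Chapters 1 and 2.

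[9] E. Subag, *Free energy landscapes in spherical spin glasses*, arXiv:1804.10576.

[10] R. Eldan, *Probab. Theory Relat. Fields* **176**, 737 (2020); A. El Alaoui and A. Montanari, *IEEE Trans. Inf. Theory* **68**, 7423 (2022).

[11] D. Achlioptas and A. Coja-Oghlan, *Proc. 49th IEEE FOCS*, 793 (2008).

[12] F. Otto and C. Villani, *J. Funct. Anal.* **173**, 361 (2000); D. Cordero-Erausquin, *Arch. Ration. Mech. Anal.* **161**, 257 (2002).

[13] A. Auffinger and G. Ben Arous, *Ann. Probab.* **41**, 4214 (2013).

[14] J. M. Kosterlitz, D. J. Thouless and R. C. Jones, *Phys. Rev. Lett.* **36**, 1217 (1976).

[15] Y. V. Fyodorov and P. Le Doussal, arXiv:1806.05294.

[16] D. J. Thouless, P. W. Anderson and R. G. Palmer, *Philos. Mag.* **35**, 593 (1977).

[17] R. Gheissari and A. Jagannath, arXiv:1608.06609.

[18] J. Barbier and M. Sáenz, arXiv:2112.02066.

[19] B. Huang and M. Sellke, arXiv:2308.09677.
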